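# TD Learning Is Not Instance-Optimal: The Exact Risk under Stationary Sampling via Online Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal instance-dependent error of linear policy evaluation when transitions are drawn independently from the stationary distribution. The accepted benchmark for this model is the covariance of averaged temporal difference (TD) learning. We show that this benchmark is not the optimum. TD is strictly suboptimal on every noisy tabular instance whose reward depends only on the state, and on the simple random walk it loses a full factor of the effective horizon. We identify the exact local minimax constant on general state spaces, without mixing assumptions. A one-pass modification of TD(0), with parameters that depend only on the sample size, attains it and satisfies finite-sample mean-square and high-probability bounds. The main tool is an online reweighting scheme whose variance is controlled by the cumulative loss of a gradient descent that is never run.

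## 1 Introduction

This paper studies the smallest error with which a policy can be evaluated from independent on-policy transitions. The standard method is TD learning (Sutton, 1988; Tsitsiklis and Van Roy, 1997). Much of its finite-time theory concerns one model, in which a state $s$ is drawn from the invariant distribution and followed by one step of the chain to $s'$. There the mean-squared error (MSE) of averaged TD(0) behaves like $\operatorname{Tr}(\mathcal V_{\rm TD})/n$, where $\mathcal V_{\rm TD}$ is its limiting covariance. Samsonov, Tiapkin, Naumov and Moulines (2024, Section 4) prove finite-sample bounds with this leading term. They identify it as instance-optimal by appeal to the lower bound of Li, Lan and Pananjady (2023).

That lower bound is correct, but it concerns a larger model. Its alternatives perturb the kernel and the sampling distribution separately, so the sampling distribution ceases to be invariant. Under invariance, $s$ and $s'$ have the same law, and $g(s)-g(s')$ is an observable with mean zero for every function $g$. Analyses of TD use this fact to prove stability, but the algorithm does not use it to reduce noise.

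**Contributions.** Let $\psi$ be the normalized TD noise, so that $\mathcal V_{\rm TD}=\mathbb E[\psi\psi^\top]$. Let $\gamma$ be the discount factor and $H=(1-\gamma)^{-1}$.

- We prove that the local minimax constant under stationary sampling is exactly
$$\operatorname{Tr}(\mathcal V_\star)=\inf_g\,\mathbb E\|\psi-g(s)+g(s')\|^2$$
(Theorem 6). The state space is any standard Borel space, and no ergodicity is needed.
- We attain this constant with *balanced TD*, and prove MSE and deviation bounds with sharp leading terms (Theorem 4 and Corollary 5). On a finite state space the method stores one extra number per state and takes $O(d)$ time per step.
- We characterize when TD is optimal, and show that it is suboptimal on a broad class of instances (Theorem 7). On the random walk the optimal constant is $O(H^2)$, while that of TD can be $\Omega(H^3)$ (Theorem 8).
- We show that, for realizable problems, the loss of TD is at most twice the relaxation time, and that this bound is sharp (Theorem 10). We also show that a sample size of order $|\mathcal S|$ can be necessary before any gain appears (Proposition 9).

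**Related works.** Finite-time bounds for linear TD include Bhandari et al. (2018), G. Li et al. (2023) and Wu et al. (2024). More recently, Kobeissi and Berthier (2026) obtained a $1/n$ rate free of the smallest eigenvalue, together with a variant for strongly mixing chains. Lee and Orabona (2026) treat unprojected TD on a trajectory. To our knowledge, the optimal constant under stationary i.i.d. sampling has not been identified. The closest works are these:

- Khamaru et al. (2021), Mou et al. (2020) and Li, Lan and Pananjady (2023) prove local lower bounds given by the covariance of averaged stochastic approximation. These variance bounds do not require the sampling law to remain invariant under the alternatives.
- Peng and Schick (2005), following Bickel et al. (1991), construct efficient batch estimators of linear functionals of a bivariate law with equal marginals. The projection that defines $\mathcal V_\star$ is theirs. Their theory is asymptotic and imposes regularity conditions on the joint law. We need no such conditions, give a recursive estimator with finite-sample bounds, and quantify the consequences for TD.
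- Reweighting a sample to satisfy known moment equations is classical (Qin and Lawless, 1994; Portier and Segers, 2019). Our weights come from a least-mean-squares recursion, with a feedback similar to the self-balancing walk of Alweiss et al. (2021). The frozen reference point in our update is borrowed from variance-reduced TD (Korda and Prashanth, 2015).

Within reinforcement learning, Liu et al. (2018) use the stationarity equation to learn off-policy density ratios, and Pavse et al. (2020) reweight TD to correct the sampling error in the actions. Reward centering (Naik et al., 2024) treats the constant component of the value function separately. The gap in Theorem 8 persists after that component is removed.

**Notations.** The symbols $\lesssim$ and $C$ refer to absolute constants. We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\|u\|_B^2=u^\top Bu$. For a random vector, $\|X\|_p=\mathbb E^{1/p}\|X\|^p$. For a function of one observation, $\|h\|_p=\|h(Z_1)\|_p$. Projections act on vector-valued functions coordinatewise.

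## 2 General LSA results

Let $\theta_\star$ solve $\bar{\mathbf A}\theta=\bar{\mathbf b}$. Linear stochastic approximation (LSA) observes $F_k(\theta)=\mathbf A(Z_k)\theta-\mathbf b(Z_k)$. The noise at the solution is $\varepsilon(z)=\mathbf A(z)\theta_\star-\mathbf b(z)$.

**A1.** The $Z_k$ are i.i.d., with $\mathbb E\mathbf A(Z_1)=\bar{\mathbf A}$ and $\mathbb E\mathbf b(Z_1)=\bar{\mathbf b}$. The function $\varepsilon$ is bounded, and $\|\mathbf A(z)\|\vee\|\mathbf A(z)-\bar{\mathbf A}\|\le C_{\mathbf A}$.

**A2.** There are $\mathsf a,\alpha_\infty>0$ such that $\|I-\alpha\bar{\mathbf A}\|\le1-\alpha\mathsf a$ for $0<\alpha\le\alpha_\infty$.

**A3.** We know a map $x$ into a separable Hilbert space $\mathbb H$ with $\|x(z)\|\le1$ and $\mathbb Ex(Z_1)=0$.

Fix step sizes $\alpha,\beta>0$, a deterministic $\theta_0$ and a burn-in $n_0<n$, and put $N=n-n_0$. For $k\le n_0$ we run $\theta_k=\theta_{k-1}-\alpha F_k(\theta_{k-1})$. We then set $\eta_{n_0}=0$ and continue with
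$$
\begin{aligned}
w_k&=1-\langle\eta_{k-1},x(Z_k)\rangle,\qquad \eta_k=\eta_{k-1}+\beta w_k\,x(Z_k),\\
\theta_k&=\theta_{k-1}-\alpha\{F_k(\theta_{k-1})+(w_k-1)F_k(\theta_{n_0})\}.
\end{aligned}\tag{1}
$$
The output is $\bar\theta_n=N^{-1}\sum_{k=n_0}^{n-1}\theta_k$. The vector $\eta_k/\beta$ is the weighted sum of the past values of $x$. An observation that would increase this imbalance receives a smaller weight.

For $f$ with values in $\mathbb R^d$, define
$$\mathcal K(f,T)=\inf_G\big\{\|f-Gx\|_2^2+\|G\|_F^2/T\big\},$$
where $G$ ranges over bounded linear maps $\mathbb H\to\mathbb R^d$. Let $\Pi$ be the $L^2$ projection onto the closure of $\{\langle v,x\rangle:v\in\mathbb H\}$. Then $\mathcal K(f,T)\le\|f\|_2^2$, and $\mathcal K(f,T)$ decreases to $\|f-\Pi f\|_2^2$ as $T\to\infty$.

For $p\ge2$, call the step sizes *$p$-admissible* if
$$\alpha\le\alpha_\infty,\qquad \alpha pC_{\mathbf A}^2\le\mathsf a/4,\qquad \beta p\le c_0,$$
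where $c_0\le1$ is the absolute constant of Lemma 11. The remainder in our bounds is
$$\mathsf R_p=\Big(\frac1{\alpha N}+C_{\mathbf A}\sqrt{\frac pN}\Big)\mathsf E_p,\qquad \mathsf E_p=\sqrt{\frac{\alpha p}{\mathsf a}}\,\|\varepsilon\|_p+e^{-\alpha\mathsf an_0/4}\|\theta_0-\theta_\star\|.$$

**Theorem 1.** *Assume A1–A3 and let the step sizes be $2$-admissible. For every $W\in\mathbb R^{d\times d}$,*
$$\|W\bar{\mathbf A}(\bar\theta_n-\theta_\star)\|_2\le\frac1{1-\beta}\sqrt{\frac{\mathcal K(W\varepsilon,\beta N)}N}+C\|W\|\,\mathsf R_2 .$$

*Proof sketch.* Summation by parts reduces the error to $\sum_kw_kW\varepsilon(Z_k)$. The summands are not martingale differences. They can, however, be rearranged into a martingale whose $k$-th increment involves only the residual $W\varepsilon-G_{n-k}x$. Here $G_t$ is the $t$-th iterate of population gradient descent for the regression of $W\varepsilon$ on $x$. A regret bound for this descent gives the result. The full proof is in Appendix A. ∎

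When the best control variate has the form $Gx$, the error is an i.i.d. average up to a small remainder. This is always the case if $\dim\mathbb H<\infty$.

**Theorem 2.** *Assume A1–A3 and let the step sizes be $p$-admissible. Suppose that $\Pi\varepsilon=G_\star x$, and put $\rho=\varepsilon-G_\star x$. Then*
$$\Big\|\bar{\mathbf A}(\bar\theta_n-\theta_\star)+\frac1N\sum_{k=n_0+1}^n\rho(Z_k)\Big\|_p\lesssim\mathsf R_p+p\sqrt{\frac\beta N}\,\|\rho\|_p+\sqrt{\frac p\beta}\,\frac{\|G_\star\|_F}N .$$

Recursion (1) never estimates or stores the matrix $G_\star$.

## 3 Balanced TD learning under i.i.d. noise

Consider a Markov decision process with standard Borel spaces $\mathcal S,\mathcal A$, kernel $P$, reward $r:\mathcal S\times\mathcal A\to[0,1]$ and discount $\gamma\in(0,1)$. A policy $\pi$ has value function $V^\pi$ and induces a kernel $P_\pi$ on $\mathcal S$. We approximate $V^\pi$ by $V_\theta=\varphi^\top\theta$, where $\varphi:\mathcal S\to\mathbb R^d$. The assumptions are those of Samsonov et al. (2024).

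**TD1.** The tuples $Z_k=(s_k,a_k,s_k')$ are i.i.d., with $s\sim\mu$, $a\sim\pi(\cdot|s)$ and $s'\sim P(\cdot|s,a)$, where $\mu$ is invariant for $P_\pi$.

**TD2.** We have $\sup_s\|\varphi(s)\|\le1$, and $\Sigma_\varphi=\mathbb E_\mu[\varphi\varphi^\top]$ has smallest eigenvalue $\lambda_{\min}>0$.

Set $\mathbf A(z)=\varphi(s)\{\varphi(s)-\gamma\varphi(s')\}^\top$ and $\mathbf b(z)=\varphi(s)r(s,a)$. Then $\theta_\star$ is the TD fixed point, and
$$\varepsilon(z)=\varphi(s)\xi(z),\qquad \xi(z)=V_{\theta_\star}(s)-\gamma V_{\theta_\star}(s')-r(s,a).$$

Choose any *dictionary* $\chi:\mathcal S\to\mathbb H$ with $\|\chi\|\le1$. **Balanced TD** is recursion (1) with
$$x(z)=\tfrac12\{\chi(s)-\chi(s')\}.$$
Its *default parameters* are $\alpha=\beta=n^{-1/2}$, $n_0=\lceil n^{3/4}\rceil$ and $\theta_0=0$. The choice $\chi=0$ gives tail-averaged TD(0), and the choice $\chi=\varphi$ keeps time and memory at $O(d)$.

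Call $\chi$ *rich* if the functions $\langle v,\chi\rangle$ are dense in $L^2(\mu)$. On a finite space the indicator dictionary $\chi(s)=\mathbf 1_s$ is rich, and each step changes at most two entries of $\eta$. In general, take a countable algebra $(B_i)_{i\ge1}$ that generates the Borel sets. Then $\chi=(2^{-i/2}\mathbf 1_{B_i})_{i\ge1}$ is rich for every $\mu$. In infinite dimension the weights can be computed from inner products, since $w_k=1-\beta\sum_{n_0<j<k}w_j\langle x(Z_j),x(Z_k)\rangle$.

**Lemma 3.** *Under TD1 and TD2, assumptions A1–A3 hold with $C_{\mathbf A}=4$, $\alpha_\infty=1$ and $\mathsf a=(1-\gamma)\lambda_{\min}/2$. Moreover $\|\varepsilon\|_2\le1+2\|\theta_\star\|_{\Sigma_\varphi}$, and $W=\Sigma_\varphi^{1/2}\bar{\mathbf A}^{-1}$ satisfies $\|W\|\le H\lambda_{\min}^{-1/2}$.*

From now on $\psi=W\varepsilon$. Write $\nabla g(z)=g(s)-g(s')$, and let $\Pi_\star$ be the $L^2$ projection onto the closure of $\{\nabla g:g\in L^2(\mu)\}$. Define
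$$\mathcal V_{\rm TD}=\operatorname{Cov}(\psi),\qquad\mathcal V_\chi=\operatorname{Cov}(\psi-\Pi\psi),\qquad\mathcal V_\star=\operatorname{Cov}(\psi-\Pi_\star\psi).$$
The first matrix is the $\Sigma_\varepsilon^{(opt)}$ of Samsonov et al. (2024). We always have $\mathcal V_\star\preceq\mathcal V_\chi\preceq\mathcal V_{\rm TD}$. If $\chi$ is rich, then $\mathcal V_\chi=\mathcal V_\star$, because $\|\nabla g\|_2\le2\|g\|_{L^2(\mu)}$.

**Theorem 4.** *Assume TD1 and TD2. Let $\alpha\le(1-\gamma)\lambda_{\min}/256$ and $\beta\le c_0/2$. Then*
$$
\begin{aligned}
\mathbb E^{1/2}\|\bar\theta_n-\theta_\star\|_{\Sigma_\varphi}^2\le{}&\frac1{1-\beta}\sqrt{\frac{\mathcal K(\psi,\beta N)}N}+\frac{CH^{3/2}\|\varepsilon\|_2}{\lambda_{\min}\sqrt N}\Big(\frac1{\sqrt{\alpha N}}+\sqrt\alpha\Big)\\
&+\frac{CH}{\sqrt{\lambda_{\min}}}\Big(\frac1{\alpha N}+\frac1{\sqrt N}\Big)e^{-\alpha\mathsf an_0/4}\|\theta_0-\theta_\star\|.
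\end{aligned}
$$

**Corollary 5.** *Assume TD1, TD2 and $\Pi\varepsilon=G_\star x$. Let $\delta\in(0,1/4]$, $\ell=\log(2/\delta)$, $\alpha=\beta=n^{-1/2}$, $n_0\le n/2$ and $n\ge C\ell^2/\mathsf a^2$. With probability at least $1-\delta$,*
$$
\begin{aligned}
\|\bar\theta_n-\theta_\star\|_{\Sigma_\varphi}\le{}&\sqrt{\frac{\operatorname{Tr}\mathcal V_\chi}N}+\sqrt{\frac{2\ell\|\mathcal V_\chi\|}N}\\
&+C\|W\|\Big\{\frac\ell{n^{3/4}}\Big(\frac{\|\varepsilon\|_\infty}{\sqrt{\mathsf a}}+\|G_\star\|_F\Big)+\sqrt{\frac\ell n}\,e^{-\mathsf an_0/(4\sqrt n)}\|\theta_0-\theta_\star\|\Big\}.
\end{aligned}
$$

The proofs are in Appendix B.

**Discussion and comparison.** The second term in Theorem 4 is at most a constant times the corresponding remainder in Samsonov et al. (2024, Section 4). The leading quantity $\operatorname{Tr}\mathcal V_{\rm TD}$ is replaced by $\mathcal K(\psi,\beta N)$, which is never larger and tends to $\operatorname{Tr}\mathcal V_\chi$.

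Our range of $\alpha$ is narrower than theirs. Outside it, however, their remainder is already at least of the order of their leading term. With the default parameters the restriction is only a condition on $n$, and the algorithm needs neither $\lambda_{\min}$ nor $\delta$.

For a finite irreducible chain and the indicator dictionary, the leading term is explicit. Let $\mathsf g$ be the spectral gap of $(P_\pi+P_\pi^*)/2$, and write $\Pi_\star\psi=\nabla g$ with $g$ centered. Then $\|\nabla g\|_2^2\ge2\mathsf g\|g\|_{L^2(\mu)}^2$. Taking $G$ with columns $2g(s)$ gives
$$\mathcal K(\psi,\beta N)\le\operatorname{Tr}\mathcal V_\star+\frac{2\operatorname{Tr}\mathcal V_{\rm TD}}{\beta N\,\mathsf g\min_s\mu(s)} .$$

## 4 On optimality under stationary i.i.d. sampling

Fix $\varphi$, $r$ and $\gamma$. Let $\mathcal Q$ be the set of laws of $Z_1$ that satisfy TD1 and TD2 for some $\pi$ and $P$. By disintegration, these are exactly the laws with $\Sigma_\varphi\succ0$ under which $s$ and $s'$ have the same marginal.

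**Theorem 6.** *Let $Q\in\mathcal Q$, and let $\epsilon_n\to0$ with $\sqrt n\,\epsilon_n\to\infty$. Then*
$$\lim_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{Q'\in\mathcal Q:\ d_{\rm TV}(Q',Q)\le\epsilon_n}n\,\mathbb E_{Q'}\|\hat\theta_n-\theta_\star(Q')\|^2_{\Sigma_\varphi(Q')}=\operatorname{Tr}\mathcal V_\star(Q).$$
*The infimum is over all estimators based on $n$ transitions. Balanced TD with a rich dictionary and the default parameters attains the limit.*

The theorem treats $\pi$ as unknown, which makes no difference when there is a single action. Remark 12 gives the version for a known policy on finite spaces.

By Theorem 2 with $x=0$, averaged TD(0) with the default parameters has MSE $(\operatorname{Tr}\mathcal V_{\rm TD}+o(1))/n$. Least-squares TD, including the tabular plug-in estimator, has the same limiting covariance. We now compare the two constants. "Tabular" means that $\mathcal S$ is finite and $\varphi(s)=\mathbf 1_s$.

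**Theorem 7.** *Assume TD1 and TD2.*

1. *We have $\mathcal V_\star=\mathcal V_{\rm TD}$ if and only if $\mathbb E[\varepsilon\,|\,s=y]=\mathbb E[\varepsilon\,|\,s'=y]$ for $\mu$-almost every $y$.*
2. *Suppose that $r$ depends only on the state, and that $1$ and $r$ lie in the span of the features, as they do in the tabular case. If $\mathcal V_{\rm TD}\ne0$, then $\operatorname{Tr}\mathcal V_\chi<\operatorname{Tr}\mathcal V_{\rm TD}$ already for $\chi=\varphi$.*
3. *If the policy and the dynamics are deterministic and $\mu$ is ergodic, then $\mathcal V_\star=0$ for all features and rewards.*
4. *For a fixed irreducible tabular instance,*
$$\lim_{\gamma\to1}H^{-2}\operatorname{Tr}\mathcal V_{\rm TD}=\sigma_\infty^2(r),\qquad\lim_{\gamma\to1}H^{-2}\operatorname{Tr}\mathcal V_\star\le\operatorname{Var}r(s,a),$$
*where $\sigma_\infty^2(r)=\lim_nn^{-1}\operatorname{Var}\sum_{k\le n}r(s_k,a_k)$ along a stationary trajectory.*

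By part 2, TD can be beaten at its own order of time and memory. By part 4, at long horizons TD pays for the autocorrelation time of the reward even though its data are independent.

For the next result, consider the walk on $\{1,\dots,D\}$, $D\ge3$, that moves left or right with probability $1/2$ and stays put when blocked. Let
$$e_1(s)=\sqrt2\cos\frac{\pi(s-1/2)}D,\qquad r_1=\frac12+\frac{e_1}{2\sqrt2}.$$

**Theorem 8.**

1. *Take tabular features and $H=D^2$. For every reward $r:\mathcal S\to[0,1]$ we have $\operatorname{Tr}\mathcal V_\star\lesssim H^2$. For $r=r_1$ we have $\operatorname{Tr}\mathcal V_{\rm TD}\gtrsim H^3$, even if the error is measured modulo additive constants.*
2. *Take $r=r_1$, $\varphi=(1,e_1)^\top/\sqrt3$ and $\chi=(e_1,e_1^2)^\top/\sqrt6$. For every $\gamma$ we have $\mathcal V_{\rm TD}\succ0$ and $\mathcal V_\chi\preceq CD^{-2}\,\mathcal V_{\rm TD}$.*

In part 2, a dictionary of dimension two reduces the variance in every direction by an unbounded factor, with $d$, $\gamma$ and $\lambda_{\min}$ fixed.

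For the indicator dictionary, the penalty in $\mathcal K$ becomes small only when $n$ exceeds the number of states. This requirement cannot be removed in general.

**Proposition 9.** *Let $L\ge2$, let $|\mathcal S|$ be even, and let $\varphi\equiv1$. There is a family of instances, with rewards observed only through the samples, on which*
$$\mathcal V_{\rm TD}\le\frac{H^2}4,\qquad\mathcal K(\psi,T)\le\frac{H^2}4\Big(\frac1L+\frac{|\mathcal S|}T\Big)$$
*for the indicator dictionary, while every estimator has worst-case MSE at least*
$$\frac{H^2}{4n}\Big(1+\frac1{L^2}+\frac{8Ln}{|\mathcal S|}+\frac{40L^2}n\Big)^{-1}.$$

Fix a large $L$. If $1\ll n\ll|\mathcal S|$, TD is optimal on this family up to a factor $1+L^{-2}+o(1)$. If $n\gg|\mathcal S|$, Theorem 4 with $\beta=\sqrt{|\mathcal S|/n}$ reduces the worst-case MSE by the factor $L$. All proofs for this section are in Appendix C.

## 5 Comparison with Markov noise

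Let $\mathcal V_\infty=\lim_nn^{-1}\operatorname{Cov}\big(\sum_{k\le n}\psi(Z_k)\big)$, where $Z_k=(s_k,a_k,s_{k+1})$ now follows one stationary trajectory. Under the usual ergodicity conditions this is the limiting covariance of averaged TD on a trajectory (Fort, 2015).

**TD3.** The operator $I-P_\pi$ is invertible on the centered functions in $L^2(\mu)$, and its inverse has norm at most $\tau$, where $\tau\ge1/2$.

For a reversible chain, the norm of this inverse is the relaxation time.

**Theorem 10.** *Under TD1–TD3,*
$$\mathcal V_\star\preceq\mathcal V_\infty\preceq2\tau\,\mathcal V_\star .$$
*If $V^\pi$ lies in the span of the features, then $\mathcal V_{\rm TD}=\mathcal V_\infty$. The factor $2\tau$ cannot be improved.*

The proof is in Appendix D.

**Discussion.** To first order, independent transitions always allow an error as small as that of TD on a trajectory of the same length. In the realizable case they can allow a much smaller one, yet TD gains nothing from them.

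On a full trajectory the differences $\nabla g$ telescope, so they offer no gain. They become useful again under the data-drop scheme studied by Samsonov et al. (2024, Section 5). Let $t_{\rm mix}$ be the mixing time defined there. If we keep every $q$-th transition, then $n$ kept transitions are within total variation $n4^{-\lfloor(q-1)/t_{\rm mix}\rfloor}$ of an i.i.d. sample. Corollary 5 therefore applies with failure probability $2\delta$ for $q\asymp t_{\rm mix}\log(n/\delta)$.

In Theorem 8(1) with $r=r_1$ we have $t_{\rm mix}\asymp H$. Per unit of trajectory length, the leading variance is then $\Omega(H^4)$ for TD with data drop and $O(H^3\log(n/\delta))$ for its balanced version. The latter is within a logarithm of TD run on all the data.

## 6 Conclusion

Under stationary i.i.d. sampling, the optimal covariance for linear policy evaluation is $\mathcal V_\star$, and one scalar weight per TD update suffices to reach it. The gain is instance-dependent, and we do not claim a better worst-case rate over all Markov decision processes. It also relies on invariance: if the sampling law is not invariant, balancing generally changes the limit point.

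Two questions remain open. The first is how to select a small dictionary from the data. The second is to find the optimal second-order term, for which Corollary 5 gives $n^{-3/4}$.

## Appendix A. Proofs of the LSA bounds of Section 2

Let $\mathbb E_k$ denote conditional expectation given $Z_1,\dots,Z_k$. We use two known inequalities for random vectors and $p\ge2$. If $\mathbb E[Y|X]=0$, then (Huang et al., 2022, Proposition 4.3)
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.\tag{2}$$
In particular, martingale differences satisfy $\|\sum_kd_k\|_p^2\le p\sum_k\|d_k\|_p^2$. They also satisfy (Pinelis, 1994, Theorem 4.1)
$$\Big\|\sum_kd_k\Big\|_p\lesssim\sqrt p\,\Big\|\sum_k\mathbb E_{k-1}\|d_k\|^2\Big\|_{p/2}^{1/2}+p\Big(\sum_k\|d_k\|_p^p\Big)^{1/p}.\tag{3}$$

### A.1 The balancing weights

In this subsection we shift time so that $n_0=0$. All functions are bounded and deterministic.

**Lemma 11.** *Let the $Z_k$ be i.i.d. and assume A3.*

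*(i) If $\beta<1$ and $\mathbb Ef(Z_1)=0$, then*
$$\Big\|\sum_{k=1}^Nw_kf(Z_k)\Big\|_2^2\le\frac{N\,\mathcal K(f,\beta N)}{(1-\beta)^2}.$$

*(ii) There is an absolute constant $c_0\in(0,1]$ such that, if $p\ge2$ and $p\beta\le c_0$, then $\|G\eta_N\|_p\lesssim\sqrt{p\beta}\,\|G\|_F$ for every $G$, and*
$$\Big\|\sum_{k=1}^N(w_k-1)h_k(Z_k)\Big\|_p^2\lesssim p\sum_{k=1}^N\big(p\beta\|h_k\|_p^2+\|\Pi h_k\|_2^2\big)\le2p\sum_{k=1}^N\|h_k\|_p^2.\tag{4}$$

**Proof.** *Step 1: two identities.* Write $x^*=\langle x,\cdot\rangle$, $\Lambda=\mathbb E[xx^*]$ and $B_h=\mathbb E[hx^*]$. The operator $\Lambda$ has trace at most one. Since $Z_k$ is independent of $\eta_{k-1}$,
$$\mathbb E_{k-1}[w_kh(Z_k)]=\mathbb Eh-B_h\eta_{k-1}.$$
Define the martingale differences $\Delta_k[h]=w_kh(Z_k)-\mathbb E_{k-1}[w_kh(Z_k)]$, which are linear in $h$. Because $\mathbb Ex=0$, we have $\eta_k=(I-\beta\Lambda)\eta_{k-1}+\beta\Delta_k[x]$. Hence $\mathbb E\eta_k=0$, and
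$$G\eta_k=\sum_{j=1}^k\Delta_j\big[\beta G(I-\beta\Lambda)^{k-j}x\big].\tag{5}$$
Exchanging the order of summation gives
$$\sum_{k=1}^NB_{h_k}\eta_{k-1}=\sum_{j=1}^N\Delta_j[T_jx],\qquad T_j=\beta\sum_{k=j+1}^NB_{h_k}(I-\beta\Lambda)^{k-1-j}.\tag{6}$$
For $c\in[0,1]$ we have
$$\sum_{t\ge0}\beta c(1-\beta c)^{2t}\le\sum_{t\ge0}\beta c(1-\beta c)^t\le1.\tag{7}$$
The functions $g_j=\beta G(I-\beta\Lambda)^{k-j}x$ in (5) therefore satisfy
$$\sum_j\|g_j\|_2^2\le\beta\|G\|_F^2,\qquad\|g_j\|_\infty\le\beta\|G\|_F.\tag{8}$$
Put $m_p=\max_{k\le N}\sup_{\|v\|\le1}\|\langle v,\eta_k\rangle\|_p$. It is finite because each $\eta_k$ is bounded. Conditioning on $Z_k$ and using $\mathbb E\eta_{k-1}=0$ gives
$$\|(w_k-1)h(Z_k)\|_p\le m_p\|h\|_p,\qquad\|\Delta_k[h]\|_2^2\le(1+m_2^2)\|h\|_2^2.\tag{9}$$

*Step 2: proof of (i).* Equations (5), (8) and (9) give $m_2^2\le\beta(1+m_2^2)$, so $1+m_2^2\le(1-\beta)^{-1}$. Define
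$$G_0=0,\qquad G_{t+1}=G_t+\beta R_t,\qquad R_t=\mathbb E[(f-G_tx)x^*]=B_f-G_t\Lambda.$$
With $h_k=f$ in (6), we have $T_j=G_{N-j}$. Consequently
$$\sum_{k=1}^Nw_kf(Z_k)=\sum_{k=1}^N\Delta_k[f-G_{N-k}x].$$
Let $\mathcal L(G)=\|f-Gx\|_2^2$. By (9), the second moment of this sum is at most $(1-\beta)^{-1}\sum_{t<N}\mathcal L(G_t)$.

We finish with the usual regret argument (Cesa-Bianchi et al., 1996). We have $\|R_t\|_F^2\le\mathcal L(G_t)$, and for every $G$,
$$2\langle R_t,G_t-G\rangle_F=2\,\mathbb E\langle f-G_tx,f-Gx\rangle-2\mathcal L(G_t)\le\mathcal L(G)-\mathcal L(G_t).$$
Hence
$$\|G_{t+1}-G\|_F^2\le\|G_t-G\|_F^2+\beta\mathcal L(G)-\beta(1-\beta)\mathcal L(G_t).$$
Summing gives $(1-\beta)\sum_{t<N}\mathcal L(G_t)\le N\mathcal L(G)+\|G\|_F^2/\beta$, which proves (i).

*Step 3: higher moments of $\eta$.* Suppose that $p\beta\le1$, that $\sum_k\|g_k\|_2^2\le\sigma^2$, and that $\|g_k\|_\infty\le\sqrt\beta\,\sigma$ for all $k$. We claim that
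$$\Big\|\sum_k\Delta_k[g_k]\Big\|_p\lesssim(1+m_p)\sqrt p\,\sigma.\tag{10}$$
Let $Q$ be the law of $Z_1$. The $k$-th conditional variance is at most
$$\int(1-\langle\eta_{k-1},x(z)\rangle)^2\,\|g_k(z)\|^2\,Q(dz).$$
By Minkowski's integral inequality, its $L^{p/2}$ norm is at most $(1+m_p)^2\|g_k\|_2^2$. This bounds the first term of (3). For the second term, $\|\Delta_k[g_k]\|_p\le2(1+m_p)\|g_k\|_p$, and
$$p\Big(\sum_k\|g_k\|_p^p\Big)^{1/p}\le p\sigma\beta^{1/2-1/p}=\sqrt p\,\sigma\,(p\beta)^{1/2-1/p}p^{1/p}\le2\sqrt p\,\sigma.$$
This proves (10).

By (8), we may apply (10) to (5) with $\sigma=\sqrt\beta\|G\|_F$. In particular $m_p\le C(1+m_p)\sqrt{p\beta}$. Choose $c_0$ so that $C\sqrt{c_0}\le1/2$. Then $m_p\le1$ and $m_p\lesssim\sqrt{p\beta}$, and the bound on $G\eta_N$ follows.

*Step 4: proof of (4).* By (6),
$$\sum_k(w_k-1)h_k(Z_k)=\sum_k\big\{(w_k-1)h_k(Z_k)+B_{h_k}\eta_{k-1}\big\}-\sum_j\Delta_j[T_jx].$$
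The first sum on the right is a martingale whose increments have $L^p$ norm at most $2m_p\|h_k\|_p$. By (2), its squared $L^p$ norm is at most $Cp^2\beta\sum_k\|h_k\|_p^2$.

For the second sum, let $(c_i,v_i)$ be the eigenpairs of $\Lambda$ with $c_i>0$ and orthonormal $v_i$. The functions $\zeta_i=\langle v_i,x\rangle/\sqrt{c_i}$ are orthonormal and lie in the range of $\Pi$. Put $y_{k,i}=\mathbb E[h_k\zeta_i]$ and $\sigma^2=\sum_k\|\Pi h_k\|_2^2$. Bessel's inequality gives $\sum_{k,i}\|y_{k,i}\|^2\le\sigma^2$. The operator $T_j$ vanishes on $\ker\Lambda$, and
$$T_jv_i=\sum_{k>j}\beta\sqrt{c_i}\,(1-\beta c_i)^{k-1-j}\,y_{k,i}.$$
Using (7) with Young's convolution inequality and with Cauchy–Schwarz, respectively, we obtain
$$\sum_j\|T_jx\|_2^2=\sum_{i,j}c_i\|T_jv_i\|^2\le\sigma^2,\qquad\|T_j\|_F^2\le\beta\sigma^2.$$
Now (10) bounds the $L^p$ norm of the second sum by $C\sqrt p\,\sigma$. ∎

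### A.2 Proofs of Theorems 1 and 2

Write $u_k=\theta_k-\theta_\star$, $M=I-\alpha\bar{\mathbf A}$, $\mathbf A_k=\mathbf A(Z_k)$, $\tilde{\mathbf A}_k=\mathbf A_k-\bar{\mathbf A}$ and $\varepsilon_k=\varepsilon(Z_k)$.

For $k\le n_0$ we have $u_k=Mu_{k-1}-\alpha(\varepsilon_k+\tilde{\mathbf A}_ku_{k-1})$. By (2) and admissibility,
$$
\begin{aligned}
\|u_k\|_p^2&\le\big\{(1-\alpha\mathsf a)^2+2\alpha^2pC_{\mathbf A}^2\big\}\|u_{k-1}\|_p^2+2\alpha^2p\|\varepsilon\|_p^2\\
&\le(1-\alpha\mathsf a/2)\|u_{k-1}\|_p^2+2\alpha^2p\|\varepsilon\|_p^2.
\end{aligned}
$$
Hence $\|u_{n_0}\|_p\le2\mathsf E_p$.

Put $h(z)=\varepsilon(z)+\mathbf A(z)u_{n_0}$. For $k>n_0$,
$$u_k=M^{k-n_0}u_{n_0}-\alpha\sum_{j=n_0+1}^kM^{k-j}\big\{\varepsilon_j+\tilde{\mathbf A}_ju_{j-1}+(w_j-1)h(Z_j)\big\}.$$
Let $U=\max_{n_0\le k\le n}\|u_k\|_p$, which is finite. Apply (2) to the first two terms in braces. Apply (4) to the third, conditionally on the burn-in data, which fix $h$. Since $\sum_t\alpha^2\|M^t\|^2\le\alpha/\mathsf a$,
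$$U\le2\mathsf E_p+\sqrt{\alpha p/\mathsf a}\,\big\{\|\varepsilon\|_p+C_{\mathbf A}U+C(\|\varepsilon\|_p+C_{\mathbf A}\mathsf E_p)\big\}.$$
As $C_{\mathbf A}\sqrt{\alpha p/\mathsf a}\le1/2$, this gives $U\lesssim\mathsf E_p$.

Summing the recursion over $n_0<k\le n$, as in Samsonov et al. (2024), yields
$$N\bar{\mathbf A}(\bar\theta_n-\theta_\star)+\sum_kw_k\varepsilon_k=\frac{u_{n_0}-u_n}\alpha-\sum_k\tilde{\mathbf A}_ku_{k-1}-\sum_k(w_k-1)\mathbf A_ku_{n_0}.$$
By (2) and (4), respectively, the last two sums have $L^p$ norm at most $C\sqrt{pN}\,C_{\mathbf A}\mathsf E_p$. Therefore
$$\Big\|\bar{\mathbf A}(\bar\theta_n-\theta_\star)+\frac1N\sum_kw_k\varepsilon_k\Big\|_p\lesssim\mathsf R_p.\tag{11}$$

Theorem 1 follows from (11) and Lemma 11(i) with $f=W\varepsilon$. For Theorem 2, use $\sum_kw_kx(Z_k)=\eta_n/\beta$ to write
$$\sum_kw_k\varepsilon_k=\sum_k\rho(Z_k)+\sum_k(w_k-1)\rho(Z_k)+G_\star\eta_n/\beta.$$
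Lemma 11(ii) gives the stated bounds on the last two terms, because $\Pi\rho=0$. ∎

## Appendix B. Proofs of Section 3

**Proof of Lemma 3.** The bound $\|\mathbf A(z)\|\le2$ gives A1, and invariance of $\mu$ gives A3. Also $\|\varepsilon\|_2\le\|\xi\|_2\le1+2\|\theta_\star\|_{\Sigma_\varphi}$.

For $u\in\mathbb R^d$, put $y=\varphi(s)^\top u$ and $y'=\varphi(s')^\top u$. Since $\mathbb Ey^2=\mathbb Ey'^2$,
$$2u^\top\bar{\mathbf A}u=(1-\gamma^2)\mathbb Ey^2+\mathbb E(y-\gamma y')^2,\qquad\|\bar{\mathbf A}u\|^2\le\mathbb E(y-\gamma y')^2.$$
For $\alpha\le1$ it follows that $\|(I-\alpha\bar{\mathbf A})u\|^2\le(1-\alpha(1-\gamma)\lambda_{\min})\|u\|^2$, which gives A2. Finally, the bound on $W$ follows from
$$(1-\gamma)\|u\|_{\Sigma_\varphi}^2\le u^\top\bar{\mathbf A}u\le\lambda_{\min}^{-1/2}\|u\|_{\Sigma_\varphi}\|\bar{\mathbf A}u\|.\qquad∎$$

**Proof of Theorem 4.** By Lemma 3 the step sizes are $2$-admissible. Substitute its constants into Theorem 1. ∎

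**Proof of Corollary 5.** The step sizes are $\ell$-admissible. The vectors $Y_k=W\rho(Z_k)$ are i.i.d. and centered, have covariance $\mathcal V_\chi$, and are bounded by $b=\|W\|(\|\varepsilon\|_\infty+\|G_\star\|_F)$. Put $S=\|\sum_kY_k\|$. Bousquet's (2002) inequality states that, with probability at least $1-e^{-\ell}$,
$$S\le\mathbb ES+\sqrt{2\ell\,(N\|\mathcal V_\chi\|+2b\,\mathbb ES)}+b\ell/3.$$
Here $\mathbb ES\le\sqrt{N\operatorname{Tr}\mathcal V_\chi}\le b\sqrt N$. So $S/N$ is at most the two leading terms plus $Cb\ell n^{-3/4}$. By Markov's inequality, the remainder in Theorem 2 with $p=\ell$ exceeds $e$ times its $L^\ell$ norm with probability at most $e^{-\ell}$. A union bound finishes the proof. ∎

## Appendix C. Proofs of Section 4

We use the van Trees inequality (Gill and Levit, 1995) with the product cosine-squared prior on $[-b,b]^d$. Suppose that the likelihood of the data is positive and polynomial in $t$ with bounded coefficients, and has Fisher information $I(t)$. For every $C^1$ map $\Theta$ into $\mathbb R^d$ and every estimator $\hat\Theta$,
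$$\sup_t\mathbb E_t\|\hat\Theta-\Theta(t)\|^2\ge\frac{\big(\inf_t\operatorname{Tr}\partial\Theta(t)\big)_+^2}{\sup_t\operatorname{Tr}I(t)+10d/b^2}.\tag{12}$$

### C.1 Proof of Theorem 6

*Upper bound.* The quantities $\bar{\mathbf A}$, $\bar{\mathbf b}$ and $\Sigma_\varphi$ are integrals of bounded functions. Uniformly over the neighborhood, they converge to their values at $Q$. The same then holds for $\lambda_{\min}$, $\theta_\star$ and $W$, and for $\psi$ in the supremum norm.

With the default parameters, Theorem 4 therefore applies for large $n$, and its last two terms are uniformly $o(n^{-1/2})$. For a fixed $G$, the function $\psi-Gx$ is bounded and $\beta N\to\infty$. Hence
$$\limsup_n\,\sup_{Q'}\mathcal K_{Q'}(\psi_{Q'},\beta N)\le\mathbb E_Q\|\psi_Q-Gx\|^2.$$
Since $\chi$ is rich, the infimum of the right side over $G$ is $\operatorname{Tr}\mathcal V_\star$. As $N/n\to1$ and $\beta\to0$, the upper bound follows.

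*Lower bound.* We may assume $\mathcal V_\star\ne0$. The function $\psi_\star=\psi-\Pi_\star\psi$ is centered and orthogonal to every $\nabla g$. It may be unbounded, so the measure $(1-t^\top\psi_\star)Q$ need not be positive. We correct this by adding a measure that is symmetric under time reversal.

For a measure $\nu$, let $\nu^{\rm rev}$ be its image under $(s,a,s')\mapsto(s',a,s)$. Put
$$\kappa=\frac{\epsilon_n}{2\sqrt{\operatorname{Tr}\mathcal V_\star}},\qquad\nu(dz)=\|\psi_\star(z)\|\,Q(dz),\qquad c_\kappa=1+2\kappa\,\mathbb E\|\psi_\star\|.$$
For $\|t\|\le\kappa$, define
$$Q_t=c_\kappa^{-1}\big\{(1-t^\top\psi_\star)\,Q+\kappa(\nu+\nu^{\rm rev})\big\}.$$
This family has three properties.

- The measure $Q_t$ has mass one and satisfies $Q_t\ge Q/c_\kappa$. So it is a probability measure, it satisfies TD2, and $d_{\rm TV}(Q_t,Q)\le1-1/c_\kappa\le\epsilon_n$.
- For bounded $g$ we have $\int\nabla g\,dQ_t=0$, because $\psi_\star\perp\nabla g$ and $\nabla g$ changes sign under reversal. Hence $Q_t\in\mathcal Q$.
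- Let $q$ and $q_t$ be the densities of $Q$ and $Q_t$ with respect to $Q_0$. Then $q_t=1-t^\top\psi_\star q/c_\kappa$, where $\|\psi_\star\|q/c_\kappa<1/\kappa$, and $q_t\ge q/c_\kappa$. The Fisher information of one observation is therefore
$$\int\frac{\psi_\star\psi_\star^\top q^2}{c_\kappa^2\,q_t}\,dQ_0\preceq\mathcal V_\star.$$

Let $\Theta(t)=\Sigma_\varphi(Q)^{1/2}\theta_\star(Q_t)$. Differentiating the equation $\int(\mathbf A\theta_\star(Q_t)-\mathbf b)\,dQ_t=0$ gives
$$\partial\Theta(t)=c_\kappa^{-1}\,\Sigma_\varphi(Q)^{1/2}\bar{\mathbf A}(Q_t)^{-1}\,\mathbb E_Q\big[(\mathbf A\theta_\star(Q_t)-\mathbf b)\psi_\star^\top\big].$$
As $n\to\infty$, this converges to $\mathbb E_Q[\psi\psi_\star^\top]=\mathcal V_\star$, uniformly in $\|t\|\le\kappa$. Inequality (12) with $b=\kappa/\sqrt d$ now yields
$$n\sup_t\mathbb E_t\|\hat\Theta-\Theta(t)\|^2\ge\frac{(\operatorname{Tr}\mathcal V_\star-o(1))^2}{\operatorname{Tr}\mathcal V_\star+10d^2/(n\kappa^2)}\longrightarrow\operatorname{Tr}\mathcal V_\star.$$
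Replacing $\Sigma_\varphi(Q)$ by $\Sigma_\varphi(Q_t)$ in the loss changes it by a factor $1+o(1)$. ∎

**Remark 12.** Suppose that $\mathcal S$ and $\mathcal A$ are finite and that $\pi$ is known. Take
$$x=\tfrac12\Big\{\mathbf 1_{(s,a)}-\sum_{a'}\pi(a'|s')\mathbf 1_{(s',a')}\Big\}.$$
A law satisfies TD1 with this policy exactly when $\mathbb Ex=0$. Theorem 6 holds for this smaller model with $\psi_\star=\psi-\Pi\psi$. The proof of the upper bound is unchanged. In the lower bound $\psi_\star$ is bounded, so we may take $Q_t=(1-t^\top\psi_\star)Q$, whose information is $(1+o(1))\operatorname{Cov}(\psi_\star)$.

### C.2 Proof of Theorem 7

(1) Since $W$ is invertible, equality holds exactly when $\mathbb E[\varepsilon\nabla g]=0$ for all $g\in L^2(\mu)$. This expectation equals
$$\int g(y)\big\{\mathbb E[\varepsilon|s=y]-\mathbb E[\varepsilon|s'=y]\big\}\,\mu(dy).$$

(2) Put $v=V_{\theta_\star}$. From $\mathbb E[\varphi(s)\xi]=0$ we get $\mathbb E[v(s)\xi]=\mathbb E[r(s)\xi]=0$. Hence
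$$\mathbb E\xi^2=-\gamma\,\mathbb E[v(s')\xi]=\gamma\,\mathbb E[\xi\,\nabla v].$$
The left side is positive, since $\mathcal V_{\rm TD}\ne0$. Because $1$ lies in the span of the features, $\xi$ is a linear combination of the coordinates of $\varepsilon$. For $\chi=\varphi$ we also have $\nabla v=2\theta_\star^\top x$. So $\Pi\varepsilon\ne0$, and hence $\Pi\psi\ne0$.

(3) Each coordinate of $\psi_\star$ is almost surely a centered function $f(s)$. It is orthogonal to $\nabla f$, so $0=\mathbb E[f(s)\nabla f]=\frac12\|\nabla f\|_2^2$. Thus $f$ is invariant under the dynamics, and ergodicity gives $f=0$.

(4) Let $\bar r=\mathbb Er$. Let $g_0$ be the centered solution of $(I-P_\pi)g_0=\mathbb E[r|s]-\bar r$. As $\gamma\to1$ we have $V^\pi-H\bar r\to g_0$, so
$$\xi\to\xi_1=\nabla g_0-(r-\bar r).$$
Also $(1-\gamma)\bar{\mathbf A}^{-1}\mathbf 1_s=(1-\gamma)(I-\gamma P_\pi)^{-1}\mathbf 1_s/\mu(s)$ tends to the constant function $1$. The two limits are therefore $\|\xi_1\|_2^2$ and $\|\xi_1-\Pi_\star\xi_1\|_2^2$. The second is at most $\|\xi_1-\nabla g_0\|_2^2=\operatorname{Var}r$. Along a trajectory the $\xi_1(Z_k)$ are martingale differences and $\nabla g_0$ telescopes, so the first equals $\sigma_\infty^2(r)$. ∎

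### C.3 Proof of Theorem 8

The kernel $P$ is symmetric and $\mu$ is uniform. Put $\omega_s=\pi(s-1/2)/D$. An orthonormal eigenbasis of $L^2(\mu)$ is given by $e_0=1$ and $e_j(s)=\sqrt2\cos(j\omega_s)$ for $1\le j<D$, with eigenvalues $\lambda_j=\cos(\pi j/D)$. Along any transition, $|\nabla e_j|\lesssim j/D$.

Write $y=e_1(s)$ and $y'=e_1(s')$. For $r=r_1$, the value function is $H/2+cy$ with $c=\{2\sqrt2(1-\gamma\lambda_1)\}^{-1}$. In both parts of the theorem this gives
$$\xi=\gamma c\,(\lambda_1y-y'),\qquad\mathbb E[(\lambda_1y-y')^2\,|\,s]=2\sin^2(\pi/D)\sin^2\omega_s.\tag{13}$$

(1) In the orthonormal basis $(\Sigma_\varphi^{1/2}e_j)_j$, the coordinates of $\psi$ are
$$\psi_j=\frac{e_j(s)\,\xi(s,s')}{1-\gamma\lambda_j},\qquad\text{where}\quad\frac{1+j^2}{D^2}\le1-\gamma\lambda_j\le\frac{1+5j^2}{D^2}.$$
Let $V$ be the value function of any reward in $[0,1]$. The function $\gamma(I-P)V=r-(1-\gamma)V$ takes values in $[-1,1]$. Summing it over $\{1,\dots,s\}$ gives $\gamma|V(s)-V(s+1)|\le2D$. Since $\xi=\gamma\nabla V+(1-\gamma)V(s)-r(s)$,
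$$|\xi(s,s')|\le2D+1,\qquad|\xi(s,s')+\xi(s',s)|\le2.$$

On a path, every antisymmetric function of the transition has the form $\nabla g$. So it suffices to bound the symmetric part of $e_j(s)\xi(s,s')$, which is
$$\tfrac12\,\nabla e_j\cdot\xi(s,s')+\tfrac12\,e_j(s')\{\xi(s,s')+\xi(s',s)\}.$$
Its absolute value is at most $C(1+j)$. Hence
$$\operatorname{Tr}\mathcal V_\star\lesssim D^4\sum_{j\ge0}\frac{(1+j)^2}{(1+j^2)^2}\lesssim H^2.$$

For $r=r_1$ we have $c\gtrsim D^2$, so (13) gives $\mathbb E\xi^2\gtrsim D^2$. Moreover $e_1^2+e_2^2\ge7/8$ pointwise. The two nonconstant modes $j=1,2$ alone therefore contribute
$$\mathbb E[\psi_1^2+\psi_2^2]\gtrsim D^4\,\mathbb E\xi^2\gtrsim H^3.$$

(2) Up to a nonzero scalar factor, $\varepsilon=(1,y)^\top(\lambda_1y-y')$. Averaging (13) over $s$ shows that this vector has covariance $\sin^2(\pi/D)\operatorname{diag}(1,1/2)$. On the other hand,
$$
\begin{aligned}
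\lambda_1y-y'&=\nabla e_1-(1-\lambda_1)y,\\
y(\lambda_1y-y')&=\tfrac12\nabla(e_1^2)+\tfrac12(y-y')^2-(1-\lambda_1)y^2.
\end{aligned}
$$
The two gradients lie in the range of $\Pi$, and the remaining terms are $O(D^{-2})$. Hence $\operatorname{Cov}(\varepsilon-\Pi\varepsilon)\preceq CD^{-2}\operatorname{Cov}(\varepsilon)$. Conjugating by $W$ finishes the proof. ∎

### C.4 Proof of Proposition 9

Let $\mathcal S=\{\pm1\}\times\{1,\dots,m\}$, with a single action. Given $\sigma\in\{\pm1\}^m$, the state $(i,j)$ has color $c=i\sigma_j$ and reward $(1+c)/2$. In a transition, the indices $j,j'$ are independent and uniform. The colors are independent of the indices and have the law
$$q_t(+,+)=\frac1{2L}+\frac t2,\qquad q_t(-,-)=\frac1{2L}-\frac t2,\qquad q_t(+,-)=q_t(-,+)=\frac12-\frac1{2L},$$
where $|t|\le1/(2L)$. This law is symmetric, so TD1 holds.

Here $\theta_\star=H(1+t)/2$ and $\psi=H(t-c)/2$, so $\mathcal V_{\rm TD}\le H^2/4$. For $g=-Hc/4$ we have
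$$\|\psi-\nabla g\|_2^2=\frac{H^2}4\Big(\frac1L-t^2\Big),$$
and $\nabla g=Gx$ with $\|G\|_F^2=|\mathcal S|H^2/4$. This proves the bound on $\mathcal K$.

For the lower bound, draw $\sigma$ uniformly at random. The target $\theta_\star$ does not depend on it. Let $J$ be the set of $k$ for which $j_k'$ equals one of the other $2n-1$ sampled indices, so that $\mathbb E|J|\le4n^2/|\mathcal S|$.

For $k\notin J$, the color $c_k'$ enters the data only through $c_k'\sigma_{j_k'}$, and the uniform sign $\sigma_{j_k'}$ appears nowhere else. The data can therefore be simulated, without knowledge of $t$, from the indices, the colors $(c_k)_{k\le n}$ and the colors $(c_k')_{k\in J}$.

One color carries Fisher information $(1-t^2)^{-1}\le1+L^{-2}$, and one pair carries at most $2L$. The total information is thus at most $n(1+L^{-2}+8Ln/|\mathcal S|)$. Apply (12) with $b=1/(2L)$ and $\partial\Theta=H/2$. ∎

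## Appendix D. Proof of Theorem 10

Let $g_0=(I-P_\pi)^{-1}\mathbb E[\psi|s]$ and $\psi_0=\psi-\nabla g_0$. Then $\mathbb E[\psi_0|s]=0$. Along a trajectory the $\psi_0(Z_k)$ are martingale differences and $\nabla g_0$ telescopes, so $\mathcal V_\infty=\operatorname{Cov}(\psi_0)$. Since $\psi_0-\Pi_\star\psi_0=\psi-\Pi_\star\psi$, we get $\mathcal V_\star\preceq\mathcal V_\infty$. If $V^\pi$ lies in the span of the features, the Bellman equation gives $\mathbb E[\psi|s]=0$, so $\psi_0=\psi$.

For the upper bound, fix $u\in\mathbb R^d$ and put $f=u^\top\psi_0$. For a centered $g$, let $h=(I-P_\pi)g=\mathbb E[\nabla g|s]$. By TD3,
$$\|\nabla g\|_2^2=2\,\mathbb E[g(s)h(s)]\le2\tau\|h\|_2^2.$$
Since $f$ is orthogonal to $h(s)$,
$$(\mathbb E[f\,\nabla g])^2\le\|f\|_2^2\big(\|\nabla g\|_2^2-\|h\|_2^2\big)\le\Big(1-\frac1{2\tau}\Big)\|f\|_2^2\,\|\nabla g\|_2^2.$$
Therefore
$$u^\top\mathcal V_\star u=\|f\|_2^2-\|\Pi_\star f\|_2^2\ge\frac{u^\top\mathcal V_\infty u}{2\tau}.$$

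For sharpness, take the instance of Theorem 8(2), where $\tau=(1-\lambda_1)^{-1}$. Choose $u$ so that $f=\lambda_1y-y'$, which gives $\|f\|_2^2=1-\lambda_1^2$. The walk is reversible and its gradients are exactly the antisymmetric functions. So $f-\Pi_\star f$ is the symmetric part $-(1-\lambda_1)(y+y')/2$, whose second moment is
$$\frac{(1-\lambda_1)^2(1+\lambda_1)}2=\frac{\|f\|_2^2}{2\tau}.\qquad∎$$
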